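# On the Role of the Noise Channel in Learning Recurrent Models: Exact Exponents for Networks of Any Size

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the class of all recurrent models that read $T$ symbols from an alphabet of size $k$ and whose state passes through a fixed noise channel at every step. The architecture, the activation function, and the number and size of the weights are unrestricted. Learnability turns out to be decided by one number: the probability $\rho$ with which one use of the channel can deliver an arbitrarily long message.

If $\rho<1$, the sample complexity is at most $T^{\ln k/\ln(1/\rho)+o(1)}$, and this exponent is exact for every channel once the model may keep one noiseless bit. If $\rho=1$, the sample complexity is $\Theta(k^T)$. Finite Shannon capacity gives the optimal bound $k^{(1+o(1))\ln T/\ln\ln T}$. Gaussian noise on a state of norm at most $R$ gives $e^{\Theta(R^2/\sigma^2)}$ in the worst case over all lengths and dimensions. The threshold $\rho<1$ also decides whether the class can be learned from queries in polynomial time, and whether every base class of bounded dimension has sample complexity polylogarithmic in $T$.

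## 1 Introduction

A recurrent model reads a sequence one symbol at a time. It keeps a state, which it updates by applying the same map (the *block*) at each of the $T$ steps. A basic question is how the number of training sequences must grow with $T$.

For sigmoid blocks with $w$ unbounded weights, Koiran and Sontag (1998) placed the VC dimension between $\Omega(wT)$ and $O(w^4T^2)$. The norm-based bounds of Zhang et al. (2018) and Chen et al. (2020) are also at least linear in $T$. Fathollah Pour and Ashtiani (2023) discovered that noise breaks this barrier. If every neuron receives $\mathcal N(0,\sigma^2)$ noise, then $\widetilde O(w\log(T/\sigma))$ samples suffice.

Their theorem has two ingredients, noise and a count of the weights, and its proof needs both. It becomes vacuous as the block grows, and it is tied to one noise distribution and to sigmoid-like activations. How much can noise achieve by itself, and which kinds of noise achieve it?

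To answer this, we allow the block to be an arbitrary map and assume only that the state passes through a noise channel $W$ between steps. Without noise, one real number can store the whole input, so learning takes order $k^T$ samples over an alphabet of size $k$. We define the *leak* $\rho$ of $W$ as the best probability of correctly transmitting one of $n$ messages in one use of $W$, in the limit $n\to\infty$.

**Theorem 1 (Informal version of Theorem 9).** *Consider all recurrent models whose state, apart from one bit, passes through a channel with leak $\rho$. Their sample complexity is $T^{o(1)}$ if $\rho=0$, is $T^{\ln k/\ln(1/\rho)+o(1)}$ if $0<\rho<1$, and is $\Theta(k^T)$ if $\rho=1$.*

For example, additive noise on a cube gives subpolynomial sample complexity if and only if the noise has a density. Every channel of finite Shannon capacity has $\rho=0$. For these channels the optimal guarantee matches the cost of learning a lookup table on windows of length $\ln T/\ln\ln T$. An information bottleneck on the state therefore ensures generalization with no assumption on the map that feeds it.

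The main difficulty is that there is no small class of blocks to cover. The models can also remember the distant past, so we cannot truncate the input. We instead show that a model is determined, up to small error, by a table of matrices of bounded size indexed by short words. The leak sets the length of these words.

The same threshold governs computation, as well as the setting in which the block comes from a restricted class.

**Theorem 2 (Informal version of Theorems 13 and 14).** *Each of the following holds if and only if $\rho<1$.*

1. *Every class of blocks of bounded total variation dimension has sample complexity polylogarithmic in $T$.*
2. *Every recurrent model over $W$, whatever its size, can be learned from queries in time polynomial in $T$.*

Our bounds for unrestricted blocks can be exponential in the capacity of the channel, and this is unavoidable. For small networks, counting weights remains the better tool.

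Section 2 gives the definitions. Sections 3 and 4 state the lower and upper bounds, and Sections 5 and 6 outline the proof of the latter. Section 7 concludes and Section 8 discusses further related work. The appendices contain the proofs.

## 2 Preliminaries

### 2.1 Notations

The alphabet $\Sigma$ has size $k\ge2$. For a word $u$, we write $u_{<t}$, $u_{\le t}$ and $u_{>t}$ for its prefixes and suffixes. All spaces are standard Borel, and $d_{TV}$ is the total variation (TV) distance. Kernels on a space $\mathcal Y$ act on the space $\mathbb B$ of bounded measurable functions by $P\varphi(y)=\int\varphi(y')P(y,dy')$. Both $\mathbb B$ and $\mathbb R^r$ carry the supremum norm, and $\|\cdot\|$ also denotes the induced operator norms.

### 2.2 Noise channels and their leak

A *channel* $W$ is a Markov kernel that assigns to each $x\in\mathcal X$ a distribution $W_x$ on $\mathcal Y$.

**Definition 3 (Codes and Leak).** An $(n,p)$-code consists of inputs $x_1,\dots,x_n$ and disjoint sets $A_1,\dots,A_n\subseteq\mathcal Y$ with $W_{x_i}(A_i)\ge p$ for all $i$. Its *confusion* is $\max_i W_{x_i}(\bigcup_{j\ne i}A_j)$. The *leak* of $W$ is
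$$\rho(W)=\inf_{n}\ \sup\{p: W\text{ has an }(n,p)\text{-code}\}.$$

**Proposition 4 (Leak of Common Channels).**

1. *Additive noise on $\mathcal X=[-1/2,1/2]^q$ has leak equal to the mass of the singular part of the noise distribution.*
2. *Dropout on this cube, which zeroes each coordinate independently with probability $p$, has leak $1-p^q$.*
3. *Every additive noise on $\mathcal X=\mathbb R^q$ or $\mathcal X=[0,\infty)^q$ has leak $1$.*

### 2.3 Recurrent models over a channel

**Definition 5 (Recurrent Class).** A recurrent model over $W$ consists of an initial distribution $\pi$ on $\mathcal Y$, a possibly randomized block $f:\mathcal Y\times\Sigma\to\mathcal X$, and a readout $g:\mathcal Y\to[-1,1]$. On input $u\in\Sigma^T$ it draws
$$Y_0\sim\pi,\qquad Y_t\sim W_{f(Y_{t-1},u_t)},$$
with fresh randomness at each step, and outputs $g(Y_T)$. Its hypothesis is $h(u)=\mathbb E[g(Y_T)]$. The class of all such hypotheses is $\mathrm{REC}(W,T)$.

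We write $P_a$ for the transition kernel on symbol $a$, and $P_v=P_{v_1}\cdots P_{v_j}$ for a word $v$ of length $j$. Thus $h(u)=\pi P_ug$.

We write $W^+$ for $W$ together with one noiseless bit, so that $W^+_{(x,c)}=W_x\otimes\delta_c$ for $c\in\{0,1\}$. Clearly $\mathrm{REC}(W,T)\subseteq\mathrm{REC}(W^+,T)$.

### 2.4 PAC learning with ramp loss

Fix a margin $\gamma\in(0,1/2]$, on which all constants may depend. The ramp loss of $h$ on $(u,z)$, where $z\in\{-1,1\}$, is
$$\min\{1,\max\{0,1-zh(u)/\gamma\}\}.$$
The sample complexity $m_{\mathcal H}(\epsilon,\delta)$ is the least $m$ for which some learner has the following guarantee. Given $m$ i.i.d. examples from any distribution, with probability at least $1-\delta$ it returns a predictor whose expected loss exceeds the infimum over $\mathcal H$ by at most $\epsilon$. We write $m_{W,T}$ when $\mathcal H=\mathrm{REC}(W,T)$.

## 3 A lower bound for the sample complexity of noisy recurrent models

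For $\rho(W)<1$, put
$$\alpha(W)=\frac{\ln k}{\ln(1/\rho(W))},$$
with $\alpha(W)=0$ when $\rho(W)=0$.

**Theorem 6 (Sample Complexity Lower Bound).** *Fix $\epsilon,\delta\in(0,1/64)$. If $\rho(W)<1$, then $m_{W^+,T}(\epsilon,\delta)\ge T^{\alpha(W)-o(1)}$. If $\rho(W)=1$, then $m_{W,T}(\epsilon,\delta)\ge k^T/(320\epsilon^2)$.*

The first step is to show that every channel contains an approximate erasure channel, in which failed transmissions are almost always noticed.

**Lemma 7.** *If $0<p<\rho(W)$, then for all $n$ and all $\xi>0$ there is an $(n,p)$-code with confusion at most $\xi$.*

A model can use such a code to remember the last $\ell$ symbols, starting over after each erasure. An attempt succeeds with probability at least $p^\ell$, and a periodic input allows about $T/\ell$ attempts.

We say that $\mathcal H$ *shatters* a set if, for every labeling $z$ of the set by $\pm1$, some $h\in\mathcal H$ has $z(u)h(u)\ge1/2$ at all of its points.

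**Lemma 8.** *Suppose that $W$ has a $(k^{\ell+1},p)$-code with confusion at most $1/(8T)$, and that $\lfloor T/\ell\rfloor p^\ell\ge3$. Then $\mathrm{REC}(W^+,T)$ shatters at least $k^\ell/\ell$ sequences.*

In this construction the noiseless bit only records whether a detector has ever fired. The lower bound therefore also applies to models with no noiseless state whose output is max-pooled over time. Some such provision is needed. For instance, dropout erases the whole state at a constant rate, so a model with no protected bit depends essentially on a bounded suffix of its input. The proofs are in Appendix B.

## 4 PAC learning noisy recurrent models

The exponent in Theorem 6 is correct for every channel.

**Theorem 9 (Main Result).** *Fix a channel $W$, the alphabet size $k$, and $\epsilon,\delta\in(0,1/64)$. As $T\to\infty$,*
$$m_{W^+,T}(\epsilon,\delta)=\begin{cases}T^{\alpha(W)+o(1)}&\text{if }\rho(W)<1,\\ \Theta(k^T)&\text{if }\rho(W)=1.\end{cases}$$
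*The upper bounds also hold for $m_{W,T}$.*

The next two theorems refine the case $\rho=0$. We use the formula $\inf_Q\sup_x\mathrm{KL}(W_x\|Q)$ for the Shannon capacity in nats (Kemperman, 1974).

**Theorem 10 (Finite Capacity).** *Fix $C>0$, $k$, and $\epsilon,\delta\in(0,1/64)$. Uniformly over all channels $W$ of capacity at most $C$,*
$$m_{W^+,T}(\epsilon,\delta)\le k^{(1+o(1))\ln T/\ln\ln T}.$$
*There is a channel of capacity at most $C$ for which the reverse inequality also holds.*

**Theorem 11 (Gaussian Noise).** *Let $W$ add $\mathcal N(0,\sigma^2I_q)$ noise to a state in the Euclidean ball of radius $R$ in $\mathbb R^q$, and let $S=R^2/\sigma^2$. There is an absolute constant $c$ such that, for all $q$, $T$ and $\epsilon,\delta\in(0,1)$,*
$$m_{W,T}(\epsilon,\delta)=O\!\left(\frac{k^ce^{cS}+\ln(2/\delta)}{\epsilon^2}\right).$$
*If $q,T\ge S\ge56$ and $\epsilon,\delta<1/64$, then $m_{W,T}(\epsilon,\delta)\ge e^{S/20}/(320k\epsilon^2)$.*

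The upper bound is independent of the width, depth, weights, activation function and sequence length.

### 4.1 Restricted base classes

We now restrict the block to a class $\mathcal F$. In this subsection the inputs may range over any space $\mathcal U$, and they receive no noise. Fix $\pi$ and $g$, and let $\mathrm{REC}(\mathcal F,W,T)$ be the resulting class of hypotheses.

**Definition 12 (TV Dimension).** For a distribution $\nu$ on $\mathcal Y\times\mathcal U$, let
$$d_\nu(f,f')=\int d_{TV}\big(P^f_a(y,\cdot),P^{f'}_a(y,\cdot)\big)\,\nu(dy,da).$$
The class $\mathcal F$ has TV dimension $(d,K)$, where $d,K\ge1$, if for every $\nu$ and $\eta\in(0,1)$ it is a union of at most $(K/\eta)^d$ sets of $d_\nu$-diameter at most $\eta$.

These sets may depend on $\nu$, whereas Fathollah Pour and Ashtiani (2023) use one cover for all inputs.

**Theorem 13 (Exponential Gap for All Base Classes).** *If $\rho(W)<1$ and $\mathcal F$ has TV dimension $(d,K)$, then $\mathrm{REC}(\mathcal F,W,T)$ has sample complexity*
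$$O_W\!\left(\frac{d\ln(2T/\epsilon)\ln(2KT/\epsilon)+\ln(2/\delta)}{\epsilon^2}\right).$$
*If $\rho(W)=1$, then for every $T$ some class of TV dimension $(1,2)$, with binary inputs, has sample complexity at least $T/(320\epsilon^2)$ for $\epsilon,\delta<1/64$.*

Fathollah Pour and Ashtiani asked about ReLU activations. Take a ReLU architecture of depth $D$ with $w\ge2$ unbounded weights and $q\le w$ outputs clipped to $[-1/2,1/2]$. Add Gaussian noise of scale $\sigma<1$ to these outputs only. The proof of Theorem 13 then gives sample complexity
$$O\!\left(\frac{wD\ln w\,\big(q\ln(2/\sigma)+\ln(T/\epsilon)\big)+\ln(2/\delta)}{\epsilon^2}\right).\tag{4.1}$$

### 4.2 Learning from queries

We return to unrestricted blocks. A *query learner* receives unlabeled samples from an unknown distribution $\mathcal D$ on $\Sigma^T$. It may also run the target model on inputs of its choice, observing only the random output $g(Y_T)$. With probability at least $1-\delta$, it must return a predictor $\hat h$ with $\mathbb E_{\mathcal D}|\hat h-h|\le\epsilon$.

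**Theorem 14 (Efficient Learning).** *Fix $W$ and $k$. If $\rho(W)<1$, then $\mathrm{REC}(W,T)$ and $\mathrm{REC}(W^+,T)$ have query learners whose training and prediction times are polynomial in $T$, $1/\epsilon$ and $1/\delta$. If $\rho(W)=1$, then more than $k^T/2$ queries are needed for $\epsilon=\delta=1/8$.*

*For the Gaussian class $\mathrm{REC}(W,T)$ of Theorem 11, the time is a fixed polynomial in $T,k,e^S,1/\epsilon,1/\delta$.*

## 5 Covering numbers: the classical tools

Let $\mathcal H$ be a class of $[-1,1]$-valued functions. We write $N_\infty(\eta,\mathcal H)$ for its covering number in the supremum norm. We write $N_1(\eta,\mathcal H)$ for its largest $L_1(\mathcal D)$ covering number over finitely supported distributions $\mathcal D$. Centers need not belong to $\mathcal H$, and $N_1\le N_\infty$.

**Theorem 15 (From Covers to PAC Learning).** *Let $\epsilon,\delta\in(0,1)$.*

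1. *For an absolute constant $c>0$, we have $m_{\mathcal H}(\epsilon,\delta)=O\big((\ln N_1(c\gamma\epsilon,\mathcal H)+\ln(2/\delta))/\epsilon^2\big)$.*
2. *If $\ln N_\infty(\eta,\mathcal H)\le E/\eta$ for all $\eta\in(0,1)$, then $m_{\mathcal H}(\epsilon,\delta)=O\big((E+\ln(2/\delta))/\epsilon^2\big)$.*

Part 1 is the standard uniform convergence bound (Anthony and Bartlett, 1999, Chapter 17). Part 2 follows from Dudley's chaining bound (Shalev-Shwartz and Ben-David, 2014, Chapters 26 and 27).

## 6 Bounding the covering number of recurrent models

The argument has three steps. The first converts the absence of good codes into structure.

**Definition 16 (Domination).** For $M\ge1$, the channel $W$ is $(M,\lambda)$-dominated if there is a measure $\mu$ of mass at most $M$ with $W_x(A)\le\mu(A)+\lambda$ for all $x$ and $A$.

**Lemma 17 (Leak and Domination).** *If $W$ is $(M,\lambda)$-dominated, then $\rho(W)\le\lambda$. Conversely, for every $\lambda>\rho(W)$ there is an $M$ such that $W$ is $(M,\lambda)$-dominated.*

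If $W$ is $(M,\lambda)$-dominated, then $W^+$ is $(2M,\lambda)$-dominated.

Domination splits every transition kernel into a *light* part, which lies below $\mu$, and a *heavy* part of mass at most $\lambda$. A product that contains two light parts is a compact operator. This observation goes back to Yosida and Kakutani (1941), and Ben-Hur et al. (2004) applied it to noisy automata. Our second step is a quantitative form of it that does not depend on the state space.

**Lemma 18 (Low-Rank Approximation).** *Let $W$ be $(M,\lambda)$-dominated with $0<\lambda<1$. For an integer $b\ge2$, put*
$$\theta=2b\lambda^{b-1},\qquad r=\lceil b^2M^2\lambda^{2-2b}\rceil .$$
*For every model over $W$ and every $v\in\Sigma^b$, there is an operator $F_v$ on $\mathbb B$ of rank at most $r$ with $\|P_v-F_v\|\le\theta$.*

The third step turns these approximations into a cover. One could take $b$ so large that $\theta\ll1/T$ and replace every $P_v$ by $F_v$. This gives the wrong exponent, because the rank grows with $T$ and because one must record how every *pair* of long words interacts.

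We instead keep $b$ small and retain the residuals $E_v=P_v-F_v$. The expanded product consists of low-rank factors separated by runs of residuals. A run of length $j$ contributes an $r\times r$ matrix of norm $O(r\theta^j)$ that depends only on a short piece of the input. The hypothesis solves a triangular linear system in these matrices. The inverse of that system has bounded entries, since they are built from Markov kernels. Hence two models that nearly agree on short runs nearly agree on every input.

**Theorem 19 (A Cover for All Recurrent Models).** *In the setting of Lemma 18, suppose that $\theta\le1/2$. For $\eta\in(0,1)$, let $\ell=\lceil\ln(36r^3T/\eta)/\ln(1/\theta)\rceil$. Then*
$$\ln N_\infty\big(\eta,\mathrm{REC}(W,T)\big)\le 8r^2\,k^{b(\ell+1)}\,\ln\!\big(5r\ell\theta^{-\ell}\big).$$

The exponent of $T$ in this bound is $b\ln k/\ln(1/\theta)$. It tends to $\alpha(W)$ as $b\to\infty$ and then $\lambda\downarrow\rho(W)$.

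## 7 Conclusion and future work

Noise on the state can make recurrent models learnable with no limit on their size. The leak of the channel decides when polynomially many samples suffice, and it gives the exact exponent when one bit is protected. It also decides efficient learnability from queries.

Two questions remain open. Without the protected bit, a channel may force the model to forget, and the exponent can then be smaller than $\alpha(W)$. We do not know its value for a general channel. We also do not know whether the second logarithm in Theorem 13 is necessary.

## 8 More on related work

Covers of random hypotheses in total variation were introduced by Fathollah Pour and Ashtiani (2022). Balle and Mohri (2018) bound generalization for weighted automata through their size or norms. Joshi et al. (2025), Hanneke et al. (2026) and Doron-Arad et al. (2026) relate the sample complexity of iterated generators to that of their base class. Kawaguchi et al. (2023) prove information bottleneck bounds that carry an additional term for the learned encoder. Theorems 9–11 need no complexity measure of the block.

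Maass and Orponen (1998) showed that noisy analog systems recognize only regular languages. Ben-Hur et al. (2004) extended this to systems that satisfy Doeblin's condition, of which domination with $\lambda<1$ is a form. These results concern the power of a single system. Maass and Sontag (1999) showed that Gaussian noise forces forgetting. We use their idea in Theorem 11, although by itself it gives a bound that is doubly exponential in $S$.

Sharan et al. (2018) show that bounded mutual information makes short windows sufficient for next-symbol prediction, on average over time. A recent preprint (arXiv:2612.21956) uses channel capacity to bound the prediction risk of continuous-state systems. Our hypotheses need not be close to any function of a short window, since $\mathrm{REC}(W^+,T)$ contains parity.

Lemmas 7 and 17 adapt the classical disjointification arguments of Kadec and Pełczyński (1962) and Rosenthal (1970). Query learning of automata begins with Angluin (1987). Our algorithm uses barycentric spanners (Awerbuch and Kleinberg, 2008), as do Mahajan et al. (2023) and Liu and Moitra (2025). The idea of solving a linear program at prediction time, to stop errors from compounding, is taken from Golowich et al. (2025). These three works assume exact or approximate low rank, which we derive from the noise.

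## References

- D. Angluin. Learning regular sets from queries and counterexamples. *Information and Computation*, 1987.
- M. Anthony and P. Bartlett. *Neural Network Learning: Theoretical Foundations*. Cambridge, 1999.
- B. Awerbuch and R. Kleinberg. Online linear optimization and adaptive routing. *JCSS*, 2008.
- B. Balle and M. Mohri. Generalization bounds for learning weighted automata. *Theoretical Computer Science*, 2018.
- P. Bartlett, N. Harvey, C. Liaw and A. Mehrabian. Nearly-tight VC-dimension and pseudodimension bounds for piecewise linear neural networks. *JMLR*, 2019.
- A. Ben-Hur, A. Roitershtein and H. Siegelmann. On probabilistic analog automata. *Theoretical Computer Science*, 2004.
- M. Chen, X. Li and T. Zhao. On generalization bounds of a family of recurrent neural networks. *AISTATS*, 2020.
- I. Doron-Arad, I. Mehalel and E. Mossel. Stochastic autoregressive learning. arXiv:2608.07224, 2026.
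- A. Fathollah Pour and H. Ashtiani. Benefits of additive noise in composing classes with bounded capacity. arXiv:2206.07199, 2022.
- A. Fathollah Pour and H. Ashtiani. On the role of noise in the sample complexity of learning recurrent neural networks: exponential gaps for long sequences. arXiv:2305.18423, 2023.
- N. Golowich, A. Liu and A. Shetty. Provably learning from modern language models via low logit rank. arXiv:2512.09892, 2025.
- S. Hanneke, I. Mehalel and S. Moran. Sample complexity of autoregressive reasoning: chain-of-thought vs. end-to-end. arXiv:2604.12013, 2026.
- D. Haussler. Sphere packing numbers for subsets of the Boolean $n$-cube with bounded Vapnik–Chervonenkis dimension. *JCTA*, 1995.
- N. Joshi, G. Vardi, A. Block, S. Goel, Z. Li, T. Misiakiewicz and N. Srebro. A theory of learning with autoregressive chain of thought. *COLT*, 2025.
- M. Kadec and A. Pełczyński. Bases, lacunary sequences and complemented subspaces in the spaces $L_p$. *Studia Mathematica*, 1962.
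- K. Kawaguchi, Z. Deng, X. Ji and J. Huang. How does information bottleneck help deep learning? *ICML*, 2023.
- J. Kemperman. On the Shannon capacity of an arbitrary channel. *Indagationes Mathematicae*, 1974.
- P. Koiran and E. Sontag. Vapnik–Chervonenkis dimension of recurrent neural networks. *Discrete Applied Mathematics*, 1998.
- A. Liu and A. Moitra. Model stealing for any low-rank language model. *STOC*, 2025.
- W. Maass and P. Orponen. On the effect of analog noise in discrete-time analog computations. *Neural Computation*, 1998.
- W. Maass and E. Sontag. Analog neural nets with Gaussian or other common noise distributions cannot recognize arbitrary regular languages. *Neural Computation*, 1999.
- G. Mahajan, S. Kakade, A. Krishnamurthy and C. Zhang. Learning hidden Markov models using conditional samples. *COLT*, 2023.
- H. Rosenthal. On relatively disjoint families of measures, with some applications to Banach space theory. *Studia Mathematica*, 1970.
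- S. Shalev-Shwartz and S. Ben-David. *Understanding Machine Learning*. Cambridge, 2014.
- V. Sharan, S. Kakade, P. Liang and G. Valiant. Prediction with a short memory. *STOC*, 2018.
- *Short-context prediction in continuous-state dynamical systems*. arXiv:2612.21956, 2026.
- K. Yosida and S. Kakutani. Operator-theoretical treatment of Markoff's process and mean ergodic theorem. *Annals of Mathematics*, 1941.
- J. Zhang, Q. Lei and I. Dhillon. Stabilizing gradients for deep neural networks via efficient SVD parameterization. *ICML*, 2018.

## A Miscellaneous facts

### A.1 Proof of Lemma 17

Suppose that $W$ is $(M,\lambda)$-dominated. In any $(n,p)$-code, some decoding set has $\mu(A_i)\le M/n$. Hence $p\le\lambda+M/n$, and $\rho(W)\le\lambda$.

Conversely, suppose that no $M$ works for $\lambda$. Fix $n$ and $\xi>0$. Since no finite measure dominates, we can choose $x_i$ and $B_i$ successively so that
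$$W_{x_i}(B_i)>\lambda+\frac n\xi\sum_{j<i}W_{x_j}(B_i),\qquad i=1,\dots,n.$$
In particular, $W_{x_j}(B_i)\le\xi/n$ for $j<i$. The sets $A_i=B_i\setminus\bigcup_{j>i}B_j$ are disjoint and satisfy $W_{x_i}(A_i)\ge\lambda-\xi$. Thus $\rho(W)\ge\lambda$. ∎

### A.2 Proof of Proposition 4

*Part 1.* Let the noise have singular part $\nu_s$, of mass $s$, and let $\varphi$ be the density of its absolutely continuous part. Given $\xi>0$, choose $B$ so that $\min(\varphi,B)\mathbf 1_{[-B,B]^q}$ is within $\xi$ of $\varphi$ in $L_1$. Then $B$ times Lebesgue measure on $[-B-1,B+1]^q$ dominates $W$ with $\lambda=s+\xi$. Hence $\rho\le s$.

Let $Z$ be a Lebesgue-null set that carries $\nu_s$. By Fubini's theorem, $\nu_s(Z+a)=0$ for almost every $a$. So almost every choice of $x_1,\dots,x_n$ in the cube has $\nu_s(Z+x_j-x_i)=0$ for all $i\neq j$. The sets $A_i=(Z+x_i)\setminus\bigcup_{j\ne i}(Z+x_j)$ then give an $(n,s)$-code.

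*Part 2.* The point mass at $0$ dominates $W$ with $\lambda=1-p^q$. For a matching code, let every coordinate of $x_i$ be $i/(2n)$. Any surviving coordinate identifies $i$.

*Part 3.* Take a ball of noise probability at least $1-\xi$. Choose the inputs so far apart that the corresponding translates of the ball are disjoint. ∎

### A.3 Light and heavy parts

Let $W$ be $(M,\lambda)$-dominated by $\mu$. Each $P_a(y,\cdot)$ is a mixture of the $W_x$, so it satisfies the same inequality. On a standard Borel space, its absolutely continuous part has a jointly measurable density $p_a(y,y')$ with respect to $\mu$. Put $L_a(y,dy')=\min\{p_a(y,y'),1\}\,\mu(dy')$ and $H_a=P_a-L_a$. These are nonnegative kernels with
$$P_a=L_a+H_a,\qquad L_a(y,\cdot)\le\mu,\qquad H_a(y,\mathcal Y)=\sup_A\big(P_a(y,A)-\mu(A)\big)\le\lambda.\tag{A.1}$$

## B Proof of the lower bounds

**Lemma 20.** *If $\mathcal H$ shatters $n$ points and $\epsilon,\delta<1/64$, then $m_{\mathcal H}(\epsilon,\delta)\ge n/(320\epsilon^2)$.*

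*Proof.* Consider distributions supported on the shattered set. Since $\gamma\le1/2$, some hypothesis has ramp loss equal to the Bayes error. The zero-one loss of the sign of any predictor is at most its ramp loss. A learner for $\mathcal H$ therefore learns all Boolean functions on $n$ points. This takes $n/(320\epsilon^2)$ samples by Theorem 5.2 of Anthony and Bartlett (1999). ∎

**Lemma 21.** *Suppose that $W$ has a $(k^\ell,1-\xi)$-code and that $\ell\le T$. For every $\chi:\Sigma^\ell\to\{-1,1\}$, some model over $W$ outputs $\chi(u_{>T-\ell})$ with probability at least $1-\ell\xi$ on every input $u$.*

*Proof.* Index the code by $\Sigma^\ell$, and decode states outside the decoding sets as a fixed word. The block decodes its state, deletes the first symbol, appends the input symbol, and sends the result. The readout applies $\chi$ to the decoded word. It is correct whenever the last $\ell$ transmissions succeed. ∎

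### B.1 Proof of Lemma 7

Take an $(N,p)$-code and a uniformly random set $I$ of $n$ of its indices. Since the decoding sets are disjoint,
$$\mathbb E\sum_{i\in I}\ \sum_{j\in I\setminus\{i\}}W_{x_i}(A_j)\le\frac{n(n-1)}{N-1}.$$
For large $N$ this is at most $\xi$, so some $I$ gives the required code. ∎

### B.2 Proof of Lemma 8

There are fewer than $k^{\ell+1}$ nonempty words of length at most $\ell$. Assign to each such word $v$ its own pair $(x_v,A_v)$ from the code. Let $\mathrm{dec}(y)=v$ if $y\in A_v$, and let $\mathrm{dec}(y)$ be the empty word otherwise.

Partition $\Sigma^\ell$ into classes under cyclic rotation. There are at least $k^\ell/\ell$ classes. From each class choose a word $s$, and take the first $T$ symbols of $sss\cdots$ as its test sequence. Given a labeling of these sequences, let $G\subseteq\Sigma^\ell$ be the union of the positive classes.

The model starts with bit $0$ at a point of an unused decoding set, which decodes to the empty word. On state $(y,c)$ and symbol $a$, the block does the following.

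1. It sets the bit to $1$ if $\mathrm{dec}(y)\in G$, and otherwise leaves it unchanged.
2. It appends $a$ to $\mathrm{dec}(y)$, deletes the first symbol if the length exceeds $\ell$, and sends the codeword of the result.

The readout is $+1$ if $c=1$ or $\mathrm{dec}(y)\in G$, and is $-1$ otherwise.

With probability at least $7/8$, no transmission is decoded as a different nonempty word. On this event every decoded word is a suffix of the input read so far. Every decoded word of length $\ell$ is then a rotation of $s$. So a negative sequence receives output $-1$, and a positive sequence receives $+1$ provided that $\ell$ consecutive transmissions succeed.

Each transmission succeeds with conditional probability at least $p$. The probability that none of $\lfloor T/\ell\rfloor$ disjoint windows succeeds throughout is therefore at most
$$(1-p^\ell)^{\lfloor T/\ell\rfloor}\le e^{-3}<1/8.$$
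In both cases the output is correct with probability at least $3/4$, which gives margin $1/2$. ∎

### B.3 Proof of Theorem 6

If $\rho=0$, it suffices to note that the constant hypotheses shatter one point. If $0<\rho<1$, fix $p\in(0,\rho)$ and $\kappa\in(0,1)$, and set $\ell=\lfloor(1-\kappa)\ln T/\ln(1/p)\rfloor$. Then $p^\ell\ge T^{\kappa-1}$. For large $T$, Lemmas 7, 8 and 20 give
$$m_{W^+,T}\ge T^{(1-\kappa)\ln k/\ln(1/p)-o(1)}.$$
Now let $\kappa\downarrow0$ and $p\uparrow\rho$. If $\rho=1$, apply Lemma 21 with $\ell=T$ and $\xi=1/(4T)$, followed by Lemma 20. ∎

### B.4 The lower bounds in Theorems 10, 11, 13 and 14

*Theorem 10.* Let $W$ deliver a positive integer $x$ with probability $p_x=c/\ln(ex)$, and output $0$ otherwise. Put $Q(0)=1-c$ and $Q(x)=c/(x(x+1))$. Then
$$\mathrm{KL}(W_x\|Q)\le p_x\ln(2x^2)+\ln\frac1{1-c}\le2c+\ln\frac1{1-c},$$
which is at most $C$ for small $c>0$. The first $k^{\ell+1}$ integers form a code with no confusion and with $p=c/(1+(\ell+1)\ln k)$. For $\ell=\lfloor(1-\kappa)\ln T/\ln\ln T\rfloor$ and large $T$, we have $p^\ell\ge T^{\kappa-1}$. Apply Lemmas 8 and 20, and let $\kappa\downarrow0$.

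*Theorem 11.* By Hoeffding's inequality and greedy packing, $\{\pm R/\sqrt q\}^q$ contains at least $e^{q/8}$ points at pairwise Hamming distance at least $q/4$. Their Euclidean distances are at least $R$.

Let $\ell=\lfloor S/(20\ln k)\rfloor\le T$, so that $e^{S/20}/k\le k^\ell\le e^{S/20}$. If $\ell=0$, the constant hypotheses suffice. Otherwise use $k^\ell$ of these points with nearest-point decoding. The decoding error is $\xi\le k^\ell e^{-S/8}$, so $\ell\xi\le e^{-S/40}\le1/4$. Apply Lemmas 21 and 20.

*Theorem 13.* We use bit extraction, in the spirit of Koiran and Sontag (1998). The messages are pairs $(v,c)$, where $v$ is a binary word of length at most $T$ and $c$ is a bit. Since $\rho=1$, they have a code with success probability $1-1/(4T)$. The initial state is in the decoding set of the empty word with $c=0$. States outside all decoding sets are decoded in the same way.

For $\omega\in\{0,1\}^T$, define $f_\omega$ as follows. If $|v|=T$, it resends $(v,c)$. Otherwise it computes $\beta=\mathbf 1[v10\cdots0\le\omega]$, comparing words of length $T$ lexicographically. It sends $(v\beta,\beta)$ on input $1$ and $(v\beta,c)$ on input $0$. The readout is $2c-1$.

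If all transmissions succeed, then $v=\omega_{\le t}$ at time $t$. On the input whose only $1$ is at position $j$, the output is therefore $2\omega_j-1$ with probability at least $3/4$. So $T$ inputs are shattered, and Lemma 20 applies.

The block depends on $\omega$ only through the indicator of a set of states that grows with $\omega$. Grouping the values of $\omega$ by the $\nu$-measure of this set gives at most $\lceil1/\eta\rceil\le2/\eta$ groups of diameter at most $\eta$. Thus the TV dimension is $(1,2)$.

*Theorem 14.* Let $\mathcal D$ be uniform and let $\chi:\Sigma^T\to\{-1,1\}$ be uniformly random. A learner that makes at most $k^T/2$ exact queries to $\chi$ has expected $L_1$ error at least $1/2$. By Lemma 21 with $\ell=T$ and $\xi\to0$, models over $W$ simulate these queries, and $\chi$ itself, with arbitrarily small error. A successful learner, with its predictions clipped to $[-1,1]$, would have expected error at most $\epsilon+2\delta=3/8$. This is a contradiction. ∎

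## C Proof of the upper bounds

### C.1 Proof of Lemma 18

Write $P_v=P_1\cdots P_b$, with $P_i=L_i+H_i$ as in (A.1). Expanding by the positions of the first two light factors gives
$$P_v=Z+\sum_{i<b}H_1\cdots H_{i-1}L_iG_i,\qquad G_i=\sum_{j>i}H_{i+1}\cdots H_{j-1}L_jP_{j+1}\cdots P_b .$$
Here $Z$ is the sum of the $b+1$ terms with at most one light factor, so $\|Z\|\le(b+1)\lambda^{b-1}$.

Let $\nu=\sum_{j=1}^b\mu P_{j+1}\cdots P_b$, a measure of mass at most $bM$. Each $G_i(y,\cdot)$ lies below $\nu$. It also lies below $(P_{i+1}\cdots P_b)(y,\cdot)$, so its mass is at most $1$. Hence it has a jointly measurable density $\kappa_i(y,\cdot)\in[0,1]$ with respect to $\nu$, and
$$\iint\kappa_i^2\,d\nu\,d\mu\le\iint\kappa_i\,d\nu\,d\mu\le M.$$
Thus $G_i:L_2(\nu)\to L_2(\mu)$ has Hilbert–Schmidt norm at most $\sqrt M$. Truncating its singular value decomposition after $n=\lfloor bM^2\lambda^{2-2b}\rfloor$ terms gives an operator $\widetilde G_i$ of rank at most $n$, at operator distance at most $\sqrt{M/(n+1)}$.

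The natural map $\mathbb B\to L_2(\nu)$ has norm at most $\sqrt{bM}$. The measure $L_i(y,\cdot)$ lies below $\mu$ and has mass at most $1$. By Cauchy–Schwarz, $L_i:L_2(\mu)\to\mathbb B$ therefore has norm at most $1$. So, as operators on $\mathbb B$,
$$\|L_iG_i-L_i\widetilde G_i\|\le M\sqrt{b/(n+1)}\le\lambda^{b-1}.$$
The operator $F_v=\sum_{i<b}H_1\cdots H_{i-1}L_i\widetilde G_i$ has rank at most $(b-1)n\le r$, and
$$\|P_v-F_v\|\le(b+1)\lambda^{b-1}+(b-1)\lambda^{b-1}=\theta.\qquad∎$$

### C.2 Proof of Theorem 19

*Factorization.* For each model and each $v\in\Sigma^b$, fix $F_v$ as in Lemma 18 and put $E_v=P_v-F_v$. By Auerbach's lemma, the range of $F_v$ has a basis of unit vectors whose coordinate functionals have norm $1$. Since $\|F_v\|\le2$, we can write $F_v=U_vV_v$, where
$$V_v:\mathbb B\to\mathbb R^r,\quad\|V_v\|\le2,\qquad U_v:\mathbb R^r\to\mathbb B,\quad\|U_v\|\le r.$$

Let $n=\lfloor T/b\rfloor$, so that $n+1\le T$. Split an input as $u=v_0v_1\cdots v_n$, with $|v_0|<b$ and $|v_s|=b$ for $s\ge1$. For $1\le s\le n$, we abbreviate the subscript $v_s$ to $s$. At the two ends, define
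$$V_0\varphi=(\pi P_{v_0}\varphi,0,\dots,0),\qquad U_{n+1}c=c_1g.$$

*A triangular system.* For $0\le s<t\le n+1$, define the $r\times r$ matrices
$$\mathbf A_{st}=V_sE_{s+1}\cdots E_{t-1}U_t,\qquad \mathbf B_{st}=V_sP_{s+1}\cdots P_{t-1}U_t .$$
The top left entry of $\mathbf B_{0,n+1}$ is $h(u)$, and
$$\|\mathbf A_{st}\|\le2r\theta^{t-s-1},\qquad\|\mathbf B_{st}\|\le2r.\tag{C.1}$$
Substitute $P_j=E_j+U_jV_j$ and expand by the first position at which $U_jV_j$ is chosen. This gives
$$\mathbf B_{st}=\mathbf A_{st}+\sum_{s<j<t}\mathbf A_{sj}\mathbf B_{jt}.$$
Regard $\mathbf A$ and $\mathbf B$ as strictly upper triangular block matrices. The identity then says that $I+\mathbf B=(I-\mathbf A)^{-1}$. For two models on the same input, it follows that
$$\mathbf B-\mathbf B'=(I+\mathbf B)(\mathbf A-\mathbf A')(I+\mathbf B').$$
By (C.1),
$$|h(u)-h'(u)|\le4r^2\sum_{s<t}\|\mathbf A_{st}-\mathbf A'_{st}\|.\tag{C.2}$$

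*Counting.* For a given model, $\mathbf A_{st}$ depends only on whether $s=0$, on whether $t=n+1$, and on the words $v_s,\dots,v_{\min(t,n)}$. This is where we use that the same block is applied at every step. The matrices with $t-s\le\ell$, over all inputs, therefore form a table of at most
$$4\sum_{j=1}^{\ell+1}k^{bj}\le8k^{b(\ell+1)}$$
matrices. Their entries lie in $[-2r,2r]$. Divide this interval into at most $5r\ell\theta^{-\ell}$ pieces of length at most $\theta^\ell/\ell$. Put two models in the same cell if corresponding entries of their tables always lie in the same piece. The logarithm of the number of cells is at most the claimed bound.

*Accuracy.* Take two models in one cell, and fix $s$. The terms of the sum in (C.2) with $t-s\le\ell$ total at most $r\theta^\ell$. By (C.1), the remaining terms total at most $4r\theta^\ell/(1-\theta)\le8r\theta^\ell$. There are at most $T$ values of $s$, so
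$$|h(u)-h'(u)|\le36r^3T\theta^\ell\le\eta$$
for every $u$. One hypothesis from each nonempty cell gives the cover. ∎

### C.3 Proof of Theorem 9

The lower bounds follow from Theorem 6. Suppose that $\rho(W)<\lambda<1$. By Lemma 17, $W^+$ is $(M,\lambda)$-dominated for some $M$. Fix $b$ large enough that $\theta\le1/2$. Then $r$ and $\theta$ do not depend on $T$, and
$$k^{b(\ell+1)}\le k^{2b}\,(36r^3T/\eta)^{b\ln k/\ln(1/\theta)}.$$
Theorems 19 and 15(1) give
$$\limsup_{T\to\infty}\frac{\ln m_{W^+,T}}{\ln T}\le\frac{b\ln k}{(b-1)\ln(1/\lambda)-\ln(2b)}.$$
Let $b\to\infty$ and then $\lambda\downarrow\rho(W)$.

If $\rho(W)=1$, use the trivial bound $\ln N_\infty(\eta)\le k^T\ln(3/\eta)$. In both cases a learner for $\mathrm{REC}(W^+,T)$ also learns its subclass $\mathrm{REC}(W,T)$. ∎

### C.4 Proof of the upper bound in Theorem 10

Choose $Q$ with $\mathrm{KL}(W_x\|Q)\le C+1-\ln2$ for all $x$. Data processing for the partition $\{A,A^c\}$ gives $W_x(A)\ln(1/Q(A))\le C+1$. Considering separately whether $Q(A)\ge1/M$, we obtain, for $M>1$,
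$$W_x(A)\le MQ(A)+\frac{C+1}{\ln M}.$$
Hence $W^+$ is $(2M,\lambda)$-dominated with $\lambda=(C+1)/\ln M$.

Put $\Lambda=\ln T$, and choose $\ln M=\Lambda/\ln^2\Lambda$ and $b=\lceil\ln\Lambda\rceil$. For fixed $\eta$, the parameters of Theorem 19 satisfy
$$\ln\frac1\theta=(1-o(1))\,b\ln\Lambda,\qquad\ln r=o\!\left(\frac\Lambda{\ln\Lambda}\right),\qquad b(\ell+1)=(1+o(1))\frac{\Lambda}{\ln\Lambda}.$$
These estimates depend on $W$ only through $C$. Theorems 19 and 15(1) give the claim. ∎

### C.5 Proof of the upper bound in Theorem 11

*Domination.* Let $Q=\mathcal N(0,\sigma^2I_q)$. Then $\int(dW_x/dQ)^2dQ=e^{\|x\|_2^2/\sigma^2}\le e^S$. By Cauchy–Schwarz, for every $\lambda\in(0,1)$,
$$W_x(A)\le\sqrt{e^SQ(A)}\le\lambda+(e^S/\lambda)\,Q(A).$$
So $W$ is $(e^S/\lambda,\lambda)$-dominated. With $b=2$, Lemma 18 has
$$\theta=4\lambda,\qquad r\le5e^{2S}\lambda^{-4}.\tag{C.3}$$

*Forgetting.* For the densities $\varphi,\varphi'$ of any $W_x,W_{x'}$, Cauchy–Schwarz gives
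$$\int\min(\varphi,\varphi')\ge\frac12\Big(\int\sqrt{\varphi\varphi'}\Big)^2=\frac12e^{-\|x-x'\|_2^2/(4\sigma^2)}\ge\frac12e^{-S}.$$
Each $P_a$ therefore multiplies the oscillation of a function by at most $1-e^{-S}/2$. Put $T_0=\lceil2e^S\ln(4/\eta)\rceil$. If $T>T_0$ and $v$ consists of the last $T_0$ symbols of $u$, then $P_vg$ has oscillation at most $\eta/2$. Hence $|h(u)-\pi P_vg|\le\eta/2$, and
$$N_\infty\big(\eta,\mathrm{REC}(W,T)\big)\le N_\infty\big(\eta/2,\mathrm{REC}(W,\min\{T,T_0\})\big).$$

*Covering.* Apply Theorem 19 to the right side, with $b=2$ and $\lambda=e^{-S}\eta^{1/10}/8$. By (C.3), $\theta\le1/2$ and $r^2=O(e^{12S}\eta^{-4/5})$. Both $\ln(72r^3T_0/\eta)$ and $\ln(1/\theta)$ are of order $1+S+\ln(1/\eta)$, so $\ell$ is at most an absolute constant. The logarithm of the covering number is therefore at most $k^ce^{cS}/\eta$ for an absolute constant $c$. Apply Theorem 15(2). ∎

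### C.6 Proof of the upper bound in Theorem 13 and of (4.1)

Let $W$ be $(M,\lambda)$-dominated by $\mu$, with $0\le\lambda<1$. We show that, for $\eta\in(0,1)$ and every integer $\ell\ge1$ with $4T\lambda^\ell\le\eta$,
$$\ln N_1\big(\eta,\mathrm{REC}(\mathcal F,W,T)\big)\le d\ell\ln(K/\tau),\qquad\text{where }\tau=\frac{\eta}{2^{\ell+2}(M+1)T}.\tag{C.4}$$

Fix a finitely supported $\mathcal D$, and let $\bar\mu$ be $\mu+\pi$ normalized to have mass $1$. Draw $u\sim\mathcal D$, and draw $s$ uniformly from $\{0,\dots,T-1\}$. Let $\nu_j^f$ be the law of $(Y,u_{s+j+1})$, where $Y\sim\bar\mu P^f_{u_{s+1}}\cdots P^f_{u_{s+j}}$ and indices are cyclic. Replacing one kernel at a time gives
$$d_{TV}(\nu_j^f,\nu_j^{f'})\le\sum_{i<j}d_{\nu_i^f}(f,f').$$

We refine a partition of $\mathcal F$ in stages $j=0,\dots,\ell-1$, starting from a single cell. At stage $j$, choose $f^*$ in each current cell. Split that cell into at most $(K/\tau)^d$ parts of $d_{\nu_j^{f^*}}$-diameter at most $\tau$. By induction, any $f,f'$ in one of these parts satisfy
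$$d_{\nu_j^f}(f,f')\le\tau+d_{TV}(\nu_j^f,\nu_j^{f^*})\le\tau+\sum_{i<j}2^i\tau=2^j\tau.$$

Next we bound the law of $Y_{t-1}$ under $f$. If $t>\ell$, expand its last $\ell$ transitions by the position of the last light factor in (A.1). The term with no light factor has mass at most $\lambda^\ell$. The sum of the other terms lies below
$$(M+1)\sum_{j<\min\{\ell,t\}}\bar\mu P^f_{u_{t-j}}\cdots P^f_{u_{t-1}}.$$
If $t\le\ell$, the whole law lies below this measure, because $\pi\le(M+1)\bar\mu$.

Now take $f,f'$ in one final cell. Replacing one kernel at a time and averaging over $u$, we get
$$\mathbb E_{\mathcal D}|h_f-h_{f'}|\le2T\Big((M+1)\sum_{j<\ell}d_{\nu_j^f}(f,f')+\lambda^\ell\Big)\le2T\big((M+1)2^\ell\tau+\lambda^\ell\big)\le\eta.$$
This proves (C.4). Lemma 17, the choice $\ell=O_W(\ln(2T/\eta))$, and Theorem 15(1) give Theorem 13.

For (4.1), let the density of $\mu$ be the supremum of the Gaussian densities centered in the cube. Its mass is $(1+1/(\sigma\sqrt{2\pi}))^q\le(2/\sigma)^q$. Here $\lambda=0$, so we may take $\ell=1$.

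Clipping the outputs and selecting one of them by a one-hot input costs $O(q)$ weights and $O(1)$ layers. The scalar class $(y,a,i)\mapsto f(y,a)_i$ therefore has pseudo-dimension $d=O(wD\ln w)$ (Bartlett et al., 2019). Its $L_1$ covering numbers at scale $\eta$ are at most $e(d+1)(2e/\eta)^d$ (Haussler, 1995). Since $d_{TV}(W_x,W_{x'})\le\|x-x'\|_1/(2\sigma)$, the TV dimension is $(d,O(q/\sigma))$. Substitute this in (C.4) and apply Theorem 15(1). ∎

## D The algorithm of Theorem 14

Choose domination parameters and $b$ so that Lemma 18 applies to the channel with $\theta\le1/2$. Let $\ell$ be the least positive integer with $13T(\ell r)^2\theta^\ell\le\epsilon/2$. Set
$$J=\ell r,\qquad\eta=\theta^\ell,\qquad n=\lceil16(T+1)k^{b\ell}J/(\epsilon\delta)\rceil.$$

**Training.** Draw $u^1,\dots,u^n$ from $\mathcal D$. By repeated queries, estimate $h$ on all words $u^i_{<t}\,a\,u^j_{>t}$ with $i,j\le n$, $1\le t\le T$ and $a\in\Sigma$. By Hoeffding's inequality, $O(\eta^{-2}\ln(nTk/\delta))$ queries per word make all the estimates $\tilde h$ accurate to within $\eta$, with probability at least $1-\delta/2$. We assume this from now on.

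**Prediction.** On input $u$, consider $c_0,\dots,c_T\in\mathbb R^n$ with $c_0=(1,0,\dots,0)$ and $\|c_t\|_1\le J$. For $1\le t\le T$ and $s\in\Sigma^{T-t}$, define
$$\Delta_t(s)=\sum_ic_{t-1,i}\,h(u^i_{<t}u_ts)-\sum_ic_{t,i}\,h(u^i_{\le t}s).$$
Let $\widetilde\Delta_t$ be the same expression with $\tilde h$ in place of $h$. Minimize $\max_{t,j}|\widetilde\Delta_t(u^j_{>t})|$ by linear programming. Output $\sum_ic_{T,i}\tilde h(u^i)$, clipped to $[-1,1]$.

**Most inputs are spanned.** Call $u$ *spanned* by the sample if, for every $0\le t\le T$, there are $c_t^*,e_t\in\mathbb R^n$ of $\ell_1$-norm at most $J$ such that
$$\Big|h(u_{\le t}s)-\sum_ic^*_{t,i}h(u^i_{\le t}s)\Big|\le(J+1)\eta\quad\text{for all }s\in\Sigma^{T-t},\tag{D.1}$$
$$\Big|h(pu_{>t})-\sum_je_{t,j}h(pu^j_{>t})\Big|\le(J+1)\eta\quad\text{for all }p\in\Sigma^{t}.\tag{D.2}$$
We claim that, in any list of $n+1$ words, all but at most $2(T+1)k^{b\ell}J$ are spanned by the others.

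Let $v=v_1\cdots v_\ell$ consist of $\ell$ words of length $b$. Then
$$P_v-E_{v_1}\cdots E_{v_\ell}=\sum_jE_{v_1}\cdots E_{v_{j-1}}F_{v_j}P_{v_{j+1}}\cdots P_{v_\ell}.$$
Thus $P_v$ is within $\eta$ of an operator of rank at most $J$.

Fix $t$, and group the list by the last $\min\{t,b\ell\}$ symbols of $u_{\le t}$. Within a group, the rows $s\mapsto h(u_{\le t}s)$ are uniformly within $\eta$ of vectors in a space of dimension at most $J$. For $t\ge b\ell$ this follows from the preceding paragraph, and for $t<b\ell$ the rows coincide.

Among these approximating vectors, choose a basis of their span with maximal volume. By Cramer's rule, every other vector is a combination of this basis with coefficients in $[-1,1]$. So (D.1) holds for all but at most $J$ members of each group. The same argument gives (D.2), if we group by the first $\min\{T-t,b\ell\}$ symbols of $u_{>t}$. Summing over the groups and over $t$ proves the claim.

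By exchangeability, a fresh input fails to be spanned with probability at most $\epsilon\delta/8$. By Markov's inequality, with probability at least $1-\delta/2$ over the sample, the inputs that are not spanned have $\mathcal D$-mass at most $\epsilon/4$.

**Spanned inputs are predicted well.** Let $u$ be spanned. We may take $c_0^*=c_0$, so $c^*$ is feasible. By (D.1), it has $|\Delta_t|\le2(J+1)\eta$ everywhere. Every feasible point has $|\widetilde\Delta_t-\Delta_t|\le2J\eta$ on the sampled suffixes. The optimal solution therefore satisfies
$$|\Delta_t(u^j_{>t})|\le2(J+1)\eta+4J\eta\le8J\eta\qquad\text{for all }t,j.$$
The function $\Delta_t$ is a combination of rows whose coefficients have total absolute value at most $2J$. So (D.2) gives
$$|\Delta_t(u_{>t})|\le J\cdot8J\eta+2J(J+1)\eta\le12J^2\eta.$$
The sum $\sum_t\Delta_t(u_{>t})$ telescopes to $h(u)-\sum_ic_{T,i}h(u^i)$. Hence the prediction error is at most $12TJ^2\eta+J\eta\le\epsilon/2$. On all other inputs the error is at most $2$, so $\mathbb E_{\mathcal D}|\hat h-h|\le\epsilon$.

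**Running time.** The time is polynomial in $n,T,k$ and $1/\eta$. For a fixed channel, $\ell=O(\ln(2T/\epsilon))$, so $k^{b\ell}$ and $1/\eta$ are polynomial in $T/\epsilon$.

For the Gaussian channel, take $b=2$ and $\lambda=c\,\epsilon e^{-4S}/T$, with a small absolute constant $c$. By (C.3),
$$13T(9r)^2\theta^9=O(Te^{4S}\lambda)\le\epsilon/2.$$
Hence $\ell\le9$, and all parameters are bounded by a fixed polynomial in $T,k,e^S,1/\epsilon,1/\delta$. ∎
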